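# Asymptotic Normality and Wilks' Theorem for the Bernstein Likelihood Survival Estimate in the Cox Model, with or without Separated Inspection Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the limit distribution of the maximum approximate Bernstein likelihood estimates of the survival function and the density in the proportional hazards model for interval-censored data. The number of inspections may be random, and consecutive inspections may be arbitrarily close. We assume Lipschitz inspection intensities and a positive baseline density of Hölder order $\rho>1$. The degree $m$ is nonrandom, slightly undersmooths, and is at most $n^a$ for some $a<2/5$.

At each interior time both estimates are asymptotically normal. Their variances correspond to $\sqrt{m\log(n/m^{3/2})}$ parameters rather than to $m$. The likelihood ratio statistic for a baseline survival probability or density value is asymptotically $\chi^2_1$, so confidence intervals require no knowledge of the inspection process. Where the inspection times are not separated, the variance is smaller by a factor of order $\log n$. For a suitable degree the error is then within a factor $(\log\log n)^{1/5}$ of the minimax lower bound $(n\log n)^{-(\rho+1)/(2\rho+3)}$.

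**Key Words and Phrases:** Bernstein Polynomial Model, Confidence Interval, Interval Censoring, Likelihood Ratio, Non-separated Inspection Times, Proportional Hazards.

## 1 Introduction

Inference about a survival probability from interval-censored data depends heavily on how the subjects are inspected. For current status data the theory is well developed. The nonparametric maximum likelihood estimate (NPMLE) has a Chernoff limit (Groeneboom and Wellner, 1992), and its likelihood ratio is asymptotically pivotal (Banerjee and Wellner, 2001). Kernel versions are asymptotically normal (Groeneboom et al., 2010). For two inspections, Groeneboom (1996, 2014) obtained limit laws for the NPMLE and for a smoothed likelihood estimate when the inspection times are *separated*, that is, never closer than a fixed distance.

Separation fails for independent or Poisson visit times. In that case Groeneboom and Wellner (1992) predicted the rate $(n\log n)^{-1/3}$, under the working hypothesis that the off-diagonal part of the information can be neglected. Birgé (1999) attained this rate with a histogram, whose limit law is due to Groeneboom and Ketelaars (2011). Sen and Banerjee (2007) obtained intervals for general inspection schemes from a pseudolikelihood that ignores the dependence between inspections. We know of no pointwise limit law for a smooth full-likelihood estimate without separation. In regression models, distribution theory has concentrated on the coefficients (Huang, 1996; Zeng et al., 2016; Wu and Halabi, 2026).

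Guan (2019) proposed maximizing the full likelihood over a mixture of $m+1$ fixed beta distributions for the baseline. The resulting maximum approximate Bernstein likelihood estimate (MABLE) is smooth and monotone, but that paper gives no limit distribution for the fitted curve. General sieve theory (Chen and Liao, 2014) uses score equations in all directions of the sieve, and these are not available here. The mixing proportions must be nonnegative, and in Guan's data examples most of them are estimated as numerically zero.

This paper gives the limit distribution and a Wilks theorem for the MABLE at interior times, under the smoothness and degree conditions of Section 3.1. Nonnegativity turns out to act as a sharp frequency cut-off. Nonnegative weights cannot produce frequencies above the cut-off, and nonnegative Lagrange multipliers force the score equations to hold approximately below it. A weighted form of complementary slackness controls the narrow band in between. A maximum principle then proves the analogue of the working hypothesis for this estimate.

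Some of the tools are borrowed. Analyticity was used to bound the complexity of mixtures by Ghosal and van der Vaart (2001) and Polyanskiy and Wu (2020). A version of Lemma 1(a) with an additional polynomial factor is in Vinayak et al. (2019). Lemma 3 follows Wong and Shen (1995), and Lemma 9 is modelled on Caccioppoli's inequality for elliptic equations.

## 2 Methodology

### 2.1 Proportional Hazards Model

Let $T$ be an event time and $X\in\mathbb R^d$ a covariate; $d=0$ is allowed. Fix any reference value $x_0$ and write $\tilde x=x-x_0$. For $\theta=(\gamma,F)$ put
$$F_\theta(y|x)=1-\{1-F(y)\}^{\exp(\gamma^\top\tilde x)}.$$
The true parameter is $\theta_0=(\gamma_0,F_0)$, with $f_0=F_0'$ and $S_0=1-F_0$. The true conditional distribution, density and survival functions are $F(y|x)$, $f(y|x)$ and $S(y|x)$. Put $\alpha(y|x)=f(y|x)/f_0(y)$.

Each subject is inspected at a finite nonempty random set of times in $J=[\tau,1]$, where $0<\tau<1$. This set is independent of $T$ given $X$. We observe $X$ and the interval $(Y_1,Y_2]$ between consecutive inspections that contains $T$, where $Y_1=0$ and $Y_2=\infty$ are possible.

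Given $X=x$, let $g_1(\cdot|x)$ and $g_2(\cdot|x)$ be the densities of the first and the last inspection. Let $g(y,z|x)$, $y\le z$, be the intensity of pairs of consecutive inspections, extended symmetrically. With the law of $X$, these functions define the mean measure $\nu$ of the intervals of one subject. An observation has $\nu$-density
$$\pi_\theta=F_\theta(y_2|x)-F_\theta(y_1|x),\qquad F_\theta(0|x)=0,\quad F_\theta(\infty|x)=1.$$
Write $\pi_0=\pi_{\theta_0}$. The log-likelihood of $n$ independent observations is $\ell(\theta)=n\mathbb P_n\log\pi_\theta$.

### 2.2 Approximate Bernstein Polynomial Model

Let $\mathcal B_{mj}$ be the beta$(j+1,m-j+1)$ distribution function, and let
$$\mathcal S_m=\Big\{\sum_{j=0}^mp_j\mathcal B_{mj}:\ p_j\ge0,\ \sum_jp_j\le1\Big\},\qquad \Theta_m=\Gamma\times\mathcal S_m .$$
The remaining mass lies beyond time 1. A MABLE $\hat\theta$ is any global maximizer of $\ell$ over $\Theta_m$. It gives estimates $\hat S_{\rm B}(t|x)$ and $\hat f_{\rm B}(t|x)$. For $l=0,1$ the likelihood ratio statistics are
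$$\mathcal R_l(z)=2\big[\ell(\hat\theta)-\sup\{\ell(\theta):\theta\in\Theta_m,\ F^{(l)}(t)=z\}\big].$$

## 3 Asymptotic Results

### 3.1 Some Assumptions and Conditions

**(A1)** $X$ is bounded with nonsingular covariance matrix, and $\gamma_0$ is interior to the compact convex set $\Gamma$.

**(A2)** For some $\rho>1$ and $C_0$, the baseline belongs to the class $\mathcal F$ defined by
$$\|f_0\|_{C^\rho(J)}\le C_0,\qquad \min\{\inf\nolimits_Jf_0,\ F_0(\tau),\ S_0(1)\}\ge1/C_0 .$$

**(A3)** The functions $g_1,g_2,g$ are bounded and Lipschitz in time, and $g_1+g_2$ is bounded away from zero on $J$, uniformly in $x$.

The baseline may vary with $n$ within $\mathcal F$, so the limits below are uniform over $\mathcal F$. Fix $t\in(\tau,1)$ and define
$$\mathcal I_m(t)=\mathrm E\Big[\alpha^2(t|X)\Big\{\frac{g_1(t|X)}{F(t|X)}+\frac{g_2(t|X)}{S(t|X)}+\int_{y\in J,\,|y-t|>m^{-1/2}}\frac{g(t,y|X)\,dy}{|F(y|X)-F(t|X)|}\Big\}\Big].$$
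Let $c_t=\mathrm E\{g(t,t|X)f(t|X)\}/f_0^2(t)$. If $c_t=0$, as for current status or separated data, then $\mathcal I_m(t)\asymp1$. If $c_t>0$, then $\mathcal I_m(t)=c_t\log m+O(1)$. Put
$$K=\sqrt{m\log(n/m^{3/2})},\qquad \sigma_{n0}^2=\frac{K}{\pi\sqrt{t(1-t)}\;n\,\mathcal I_m(t)},\qquad \sigma_{n1}^2=\frac{K^2\sigma_{n0}^2}{3t(1-t)}.$$

**(A4)** The degree is nonrandom, $m\le n^a$ for some $a<2/5$, and $K^{-\rho-1}\log\log n=o(\sigma_{n0})$.

For example, $m\asymp n^a$ satisfies (A4) whenever $2/(2\rho+3)<a<2/5$.

### 3.2 Limit Distributions and Rates

**Theorem 1.** *Assume (A1)–(A4). For every fixed $x$,*
$$\frac1{\alpha(t|x)}\Big(\frac{\hat S_{\rm B}(t|x)-S(t|x)}{\sigma_{n0}},\ \frac{\hat f_{\rm B}(t|x)-f(t|x)}{\sigma_{n1}}\Big)\rightsquigarrow N(0,I_2).$$

**Theorem 2.** *Assume (A1)–(A4). For $l=0,1$ and fixed real $z$, the statistic $\mathcal R_l\{F_0^{(l)}(t)+z\sigma_{nl}\}$ converges in law to $(G-z)^2$, where $G$ is standard normal. In particular $\mathcal R_l\{F_0^{(l)}(t)\}\rightsquigarrow\chi_1^2$.*

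Inverting $\mathcal R_0$ therefore gives an asymptotically exact confidence set for $S(t|x_0)$. Any covariate value of interest can serve as $x_0$. The construction is the same whether or not $c_t=0$, although the rates differ.

**Theorem 3.** *Assume (A1)–(A3). Let $n_t=n\log n$ if $c_t>0$ and $n_t=n$ otherwise, and put $r_n=n_t^{-(\rho+1)/(2\rho+3)}$.*

*(a) If $K\asymp n_t^{1/(2\rho+3)}(\log\log n)^{2/5}$, then (A4) holds and $\sigma_{n0}\asymp r_n(\log\log n)^{1/5}$.*

*(b) Suppose some baseline satisfies the inequalities in (A2) strictly. Then for some $c>0$,*
$$\liminf_n\ \inf_{\tilde F}\ \sup_{F_0\in\mathcal F}P\{|\tilde F-F_0(t)|\ge c\,r_n\}>0,$$
*where the infimum is over all estimators, even with $\gamma_0$ known.*

**Remark 1.** Let $\rho>5/2$ and $m\asymp n^{1/\rho}$. Theorem 1 applies at every interior $t$. By Fubini's theorem, $n^{1-\epsilon}\int_J(\hat S_{\rm B}-S)^2\to\infty$ in probability for each $\epsilon<1/(2\rho)$. The bound $n^{-1+\epsilon}$ stated in Theorem 4 of Guan (2019) therefore cannot hold for all $\epsilon>0$ for the MABLE with a fixed baseline.

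## 4 Examples

### 4.1 Current Status Data

Without covariates, $g=0$ and $g_1=g_2$, so
$$\sigma_{n0}^2=\frac{K}{\pi n\sqrt{t(1-t)}}\cdot\frac{F_0(t)S_0(t)}{g_1(t)} .$$
This has the form of the variance of a Legendre series estimate with $K$ terms.

### 4.2 Independent and Poisson Visits

Suppose there are no covariates and each subject has $k\ge2$ independent visits with a positive Lipschitz density $q$. Then (A3) holds, $g(t,t)=k(k-1)q^2(t)$, and
$$\sigma_{n0}^2\sim\frac{K}{\pi n\sqrt{t(1-t)}}\cdot\frac{f_0(t)}{k(k-1)q^2(t)\log m}.$$
The binomial factor $F_0S_0$ has disappeared, and the information is quadratic in the number of visits. Homogeneous Poisson visits, conditioned on at least one visit, also satisfy (A3) with $c_t>0$.

## 5 Concluding Remarks

Under (A1)–(A4) the Bernstein likelihood supports ordinary $\chi^2$ inference for the survival curve, and it uses the extra information in short intervals automatically. The results are pointwise in time. They do not cover exactly observed event times, data-driven degrees, or degrees of order $n^{2/5}$ and larger. The last restriction comes from the remainder bounds in Lemma 4, and we do not claim that it is sharp. Finite-sample coverage has not been examined.

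## 6 Appendix

### 6.1 Notation

Put $L=\log n$, $L_2=\log L$, $h=m^{-1/2}$ and $\varepsilon=(nh)^{-1/2}$. By (A4), $K\asymp\sqrt L/h$ and $K^{-\rho-1}\le L\varepsilon$. Moreover $h$ and $\varepsilon/h^2$ are bounded by a negative power of $n$. Fix $\delta>0$ such that, for large $n$,
$$h^{1/8}+\varepsilon/h^2\le\Lambda^{-2},\qquad \Lambda=n^{2\delta}.$$
Then fix a large integer $N$, on which constants may depend. A quantity is *tiny* if it is $O(n^{-p})$, where $p$ can be made arbitrarily large by increasing $N$.

We write $U\preceq V$, or $U=\tilde O(V)$, if $|U|\le L^CV$ with probability tending to one, simultaneously in all free variables. For a direction $\xi=(a,u)$ in the parameter space, $\|\xi\|=|a|+\|u\|_{L^2(J)}$. The symbol $J'$ denotes any fixed compact subinterval of $(\tau,1)$. The function $\zeta:\mathbb R\to[0,1]$ is smooth and even, equals 1 on $[-\frac12,\frac12]$, and vanishes outside $[-1,1]$.

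The data depend on $F_0$ only through its values on $J$. We may therefore redefine $f_0$ on $[0,\tau)$, preserving its integral, so that it is bounded below and has bounded $C^\rho$ norm on $[0,1]$.

### 6.2 Bernstein Polynomials

Let $B_j(x)=\binom mjx^j(1-x)^{m-j}$, so that $\mathcal B_{mj}'=(m+1)B_j$. For $q=\sum q_jB_j$,
$$\sum_jq_je^{ij\vartheta}B_j(x)=(1-x+xe^{i\vartheta})^m\,q(x_\vartheta),\qquad x_\vartheta=\frac{xe^{i\vartheta}}{1-x+xe^{i\vartheta}}.\tag{1}$$

**Lemma 1.** *(a) If $q$ has degree $k\le m/6$, then $\max|q_j|\le Ce^{2k^2/m}\sup_{[0,1]}|q|$.*

*(b) There is $F^*\in\mathcal S_m$ with all weights $p_j^*\ge c/m$ such that $u^*=F^*-F_0$ satisfies $|u^{*(l)}|\le CK^{l-\rho-1}$ for $l=0,1$.*

*(c) Every $F\in\mathcal S_m$ is at a tiny $C^1$ distance from a polynomial of degree at most $K_0=\lceil N\sqrt{mL}\rceil$.*

*Proof.* (a) Put $x=j/m$ and $|1-x+xe^{i\vartheta}|=1/\cosh r$. Then $|x_\vartheta|+|1-x_\vartheta|=\cosh r$. Bernstein's inequality on ellipses gives $|q(x_\vartheta)|\le e^{kr}\sup|q|$. Since $\log\cosh r\ge\min(r,r^2)/3$, we have $e^{kr}\le e^{2k^2/m}\cosh^{m/2}r$. Taking the $j$th Fourier coefficient in (1),
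$$|q_j|B_j(x)\le e^{2k^2/m}\sup|q|\int_{-\pi}^\pi e^{-mx(1-x)\sin^2(\vartheta/2)}d\vartheta .$$
The integral and $B_j(j/m)$ both have order $\{1+mx(1-x)\}^{-1/2}$.

(b) By simultaneous approximation (DeVore and Lorentz, 1993), there are polynomials $G_k$ of degree at most $k$ with $G_k(0)=0$ and $|G_k^{(l)}-F_0^{(l)}|\le Ck^{l-\rho-1}$ for $l=0,1$. Take $F^*=G_k$ with $k=\lfloor c'\sqrt{mL}\rfloor$. Telescope $G_k'$ dyadically from a large fixed degree $k_0$. The Bernstein coefficients of $G_{k_0}'$ are $G'_{k_0}(j/m)+o(1)$. By (a), the remaining terms contribute $O(k_0^{-\rho}+m^{-\rho/2}n^{2c'^2})$, which is small for small $c'$. Finally $F^*(1)<1$ for large $n$.

(c) For complex $z$ we have $|F(z)|\le(|z|+|1-z|)^{m+1}$. Hence the $k$th Chebyshev coefficient of $F$ is at most
$$2\inf_re^{-kr}\cosh^{m+1}r\le2e^{-k^2/(2m+2)}.\qquad\square$$

Let $e_0,\dots,e_{K_0}$ be the orthonormal Legendre polynomials on $J$, and put $e_*=u^*/\varepsilon$. For $F\in\mathcal S_m$, the function $u=F-F_0$ is, up to a tiny $C^1$ error, a combination of these functions whose coefficient vector has norm $\preceq\|u\|_2+\varepsilon$. The classical bounds on Legendre polynomials give
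$$\sup_J|u|\preceq h^{-1}(\|u\|_2+\varepsilon),\qquad \sup_{J'}|u^{(l)}|\preceq h^{-l-1/2}(\|u\|_2+\varepsilon),\quad l=0,1.\tag{2}$$
Each $e\in\{e_0,\dots,e_{K_0},e_*\}$ also satisfies
$$\iint_{J^2}\frac{\{e(y)-e(z)\}^2}{|y-z|^{1+l}}\,dy\,dz\preceq h^{-l},\qquad l=0,1.\tag{3}$$

For $l=0$, split the integral at $|y-z|=n^{-N}$. For $l=1$ and $e_*$, use $|e_*|\preceq1$ and $|e_*'|\preceq1/h$. For $l=1$ and $e_k$, map $J$ to $[-1,1]$ and substitute $y=\cos\vartheta$, $z=\cos\vartheta'$. The kernel is then at most $1/\{4\sin^2((\vartheta-\vartheta')/2)\}$, so Parseval's identity bounds the integral by $Ck\int_0^\pi e_k^2(\cos\vartheta)d\vartheta$. Now use $e_k^2(\cos\vartheta)\le C\min(k+1,1/\sin\vartheta)$.

### 6.3 The Information Operator

Dots denote directional derivatives in $\theta$. The Fisher information is $I(\xi,\xi')=\int\dot\pi_0[\xi]\,\dot\pi_0[\xi']\,\pi_0^{-1}d\nu$. The derivative of $F_\theta(y|x)$ at $\theta_0$ in the direction $(a,u)$ is
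$$\alpha(y|x)\{u(y)-S_0(y)\log S_0(y)\,a^\top\tilde x\}.\tag{4}$$
Consequently
$$I\{(a,u),(a',v)\}=\int_J(\mathcal Au+\eta^\top a)v+a'^\top\Big(\Sigma a+\int_J\eta u\Big)$$
for a matrix $\Sigma$ and a vector function $\eta$, where
$$\mathcal Au(y)=w_0(y)u(y)+\int_J\{k_1(y,z)u(y)-k_2(y,z)u(z)\}dz .$$
Here $w_0=\mathrm E\{\alpha^2(g_1/F+g_2/S)\}\ge c$, and
$$k_1=\mathrm E\frac{g(y,z|X)\,\alpha^2(y|X)}{|F(y|X)-F(z|X)|},\qquad k_2=\mathrm E\frac{g(y,z|X)\,\alpha(y|X)\alpha(z|X)}{|F(y|X)-F(z|X)|}.$$
We have $0\le k_1,k_2\le C/|y-z|$ and $|k_1-k_2|\le C$. Equivalently,
$$\mathcal Au(y)=w(y)u(y)+\int_Jc(y,z)\frac{u(y)-u(z)}{|y-z|}dz,\tag{5}$$
with $c=|y-z|k_2$ and $w=w_0+\int(k_1-k_2)dz$. Note that $c(t,t)=c_t$.

Divided differences of $C^{1,1}$ functions are Lipschitz, so $c$, $w$ and $\eta$ are Lipschitz. Splitting (5) at $|y-z|=n^{-N}$ gives
$$\|\mathcal Av\|_2\le CL\|v\|_2+Cn^{-N}\|v'\|_\infty .\tag{6}$$

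**Lemma 2.** *Let $J''$ be a compact subinterval of $(\tau,1)$ with $J'$ in its interior. For $U\in C^1(J)$ and $a\in\mathbb R^d$,*
$$|a|+\|U\|_1\le C\Big(\|\mathcal AU+\eta^\top a\|_1+\Big|\Sigma a+\int\eta U\Big|\Big),\qquad \sup_{J'}|U|\le C\Big(\sup_{J''}|\mathcal AU|+\|U\|_1\Big).$$

*Proof.* Call an interval *short* if both endpoints lie in $J$ and its length is at most $e$. Omitting the short intervals gives a bounded form $I_e$ on $\mathbb R^d\times L^2(J)$, with operator $\mathcal A_e$. By (4), (A1) and (A3), the left- and right-censored intervals alone give
$$I_e(\xi,\xi)\ge c\|\xi\|^2\quad\text{uniformly in }e.\tag{7}$$

Let $v$ be bounded. Changing its sign if necessary, take $y$ with $v(y)\ge\sup|v|-\varsigma>0$. Splitting the integral at distance $d_0$ from $y$,
$$\mathcal A_ev(y)\ge(w_0(y)-Cd_0)v(y)-C\varsigma\log(1/e)-C\|v\|_1/d_0 .$$
Fix a small $d_0$ and let $\varsigma\to0$. Uniformly in $e$,
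$$\sup|v|\le C(\sup|\mathcal A_ev|+\|v\|_1).\tag{8}$$

Apply (8) to $\psi U$, where $\psi$ is a smooth cut-off equal to 1 on $J'$ and supported in $J''$. Let $e\to0$. Since $\mathcal A(\psi U)-\psi\mathcal AU=O(\|U\|_1)$, the second claim follows.

By (7), the functional $(a_1,u_1)\mapsto a_1^\top a/|a|+\int u_1\operatorname{sign}U$, with $0/0=0$, equals $I_e\{(a',v),\cdot\}$ for some $(a',v)$ of bounded norm. The equation for $v$ has a bounded kernel and a diagonal coefficient at least $w_0$, so $v$ is bounded. By (8), $\sup|v|\le C$ uniformly in $e$. Evaluate the functional at $(a,U)$ and let $e\to0$ to get the first claim. $\square$

### 6.4 Tilted Estimates and Their Score

Fix $l\in\{0,1\}$ and $s\in\mathbb R$, and put
$$\mathcal T(\theta)=\{F^{(l)}(t)-F_0^{(l)}(t)\}/\sigma_{nl}.$$
Let $\hat\theta_s=(\hat\gamma,\hat F)$ maximize $\ell+s\mathcal T$ over the compact set $\Theta_m$. Write $\hat p_j$ for its weights and $\xi=(a,u)=\hat\theta_s-\theta_0$. Theorems 1 and 2 will follow from the next statement, which is proved in Section 6.8.

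**Proposition 1.** *There are statistics $(G_{n0},G_{n1})\rightsquigarrow N(0,I_2)$, not depending on $s$, such that $\mathcal T(\hat\theta_s)=G_{nl}+s+o_P(1)$.*

**Lemma 3.** $\|\xi\|\preceq\varepsilon$.

*Proof.* Let $d_H(\theta)=\|\sqrt{\pi_\theta}-\sqrt{\pi_0}\|_{L^2(\nu)}$. The density $\pi_\theta$ is uniformly Hölder continuous in $\theta$. By Lemma 1(c), these densities have a uniform $n^{-2}$-net of log-cardinality $\preceq1/h$. For a net point $\theta'$,
$$\mathrm E\{(\pi_{\theta'}+n^{-2})/\pi_0\}^{1/2}\le1-d_H^2(\theta')/2+C/n .$$
Markov's inequality and a union bound give $\ell(\theta)-\ell(\theta_0)\le-cn\,d_H^2(\theta)+\tilde O(1/h)$ on $\Theta_m$. Next,
$$d_H^2(\theta)\ge c\int_J\mathrm E\{F_\theta(y|X)-F(y|X)\}^2dy\ge c\|\theta-\theta_0\|^2 .$$
For the last step, the expectation is a continuous function of $(\gamma,F(y))$ on a compact set. By (A1) it vanishes only at the true value, and by (4) its Hessian there is positive definite.

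For $\theta^*=(\gamma_0,F^*)$, the ratio $\pi_{\theta^*}/\pi_0$ tends to 1 uniformly and has variance $\preceq\varepsilon^2$. Hence $\ell(\theta^*)-\ell(\theta_0)\preceq1/h$. By (2), $\mathcal T(\theta)\preceq\sqrt n(\|\theta-\theta_0\|+\varepsilon)$. Comparing the criterion at $\hat\theta_s$ and $\theta^*$ finishes the proof. $\square$

In particular $\sup_J|u|+\sup_{J'}|u'|\preceq\varepsilon/h^2$. With probability tending to one, $\hat\gamma$ is interior and $\hat F(1)<1$. For $\xi'=(a',v)$ define the tilted scores
$$\mathcal D(\xi')=\frac1n\Big\{\dot\ell(\hat\theta_s)[\xi']+\frac{s\,v^{(l)}(t)}{\sigma_{nl}}\Big\},\qquad \mathcal W(\xi')=\frac1n\Big\{\dot\ell(\theta_0)[\xi']+\frac{s\,v^{(l)}(t)}{\sigma_{nl}}\Big\}.$$
We abbreviate $(0,v)$ to $v$. The coefficient of $v^{(l)}(t)$ in the tilt is $\preceq h^{l+1}\varepsilon$. With $D_j=\mathcal D(\mathcal B_{mj})$, the Kuhn–Tucker conditions are
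$$\mathcal D(a',0)=0,\qquad D_j\le0,\qquad \hat p_jD_j=0 .\tag{9}$$

**Lemma 4.** *We have $m^{-1}\sum_j|D_j|\preceq\varepsilon^2$. For all $\xi'=(a',v)$ with $v\in C^1(J)$,*
$$\mathcal D(\xi')-\mathcal W(\xi')+I(\xi,\xi')\preceq\varepsilon^2\big\{\|v\|_{C^1}+h^{-1/2}(|a'|+\|v\|_{H^1})\big\}.\tag{10}$$
*In particular $\mathcal D(v)\preceq\|v\|_{C^1}$.*

*Proof.* Let $\iota$ indicate that both endpoints of the observed interval lie in $J$. Put $\Delta v=v(Y_2)-v(Y_1)$ and $z_v=\iota\Delta v/\Delta F_0$. Let $[\xi']=|a'|+|v(Y_1)|+|v(Y_2)|$, omitting endpoints outside $J$. We can write
$$\log\pi_\theta=\iota\log\Delta F+\varphi,\tag{11}$$
where $\varphi$ is a function of $(\gamma,F(Y_1),F(Y_2))$ with uniformly bounded derivatives up to order three near the true values. Indeed, for $\iota=1$ and $\varrho=e^{\gamma^\top\tilde x}$,
$$\pi_\theta/\Delta F=\varrho\int_0^1\{1-F(Y_1)-r\Delta F\}^{\varrho-1}dr .$$

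We need three empirical bounds. Each follows from Markov's inequality and $\mathrm E\|(\mathbb P_n-P)f\|^2\le \mathrm E\|f\|^2/n$ for Hilbert-space-valued $f$.

(i) Since $\sum_kI(e_k,e_k)\preceq1/h$ by (3), we have $\mathcal W(\hat\theta_s-\theta^*)\preceq\varepsilon^2$.

(ii) Let $\mathfrak q$ be a quadratic form in $(a',v(Y_1),v(Y_2))$ with bounded coefficients depending on the observation. Then $(\mathbb P_n-P)\mathfrak q=o_P(1)\|\xi'\|^2$ uniformly over polynomials $v$ of degree at most $K_0$. Indeed, the expected squared Hilbert–Schmidt norm is at most $Cn^{-1}\int(1+\sum e_k^2)^2\le CK_0^3/n$. In particular $\mathbb P_n[\xi]^2\preceq\varepsilon^2$.

(iii) Let $I_n=-\ddot\ell(\theta_0)/n$, whose mean is $I$. The functional $v\mapsto z_v$ has squared norm at most $C/(Y_2-Y_1)$ on $H^1$. The density of $(Y_1,Y_2)$ on $J^2$ is at most $C(y_2-y_1)$. Summing (3) with $l=1$ over the basis gives
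$$(I_n-I)(\xi,\xi')\preceq\frac{\varepsilon}{h\sqrt n}(|a'|+\|v\|_{H^1})+\text{tiny}\cdot\|v\|_{C^1}.$$

Put $\varkappa=z_u^2/(1+z_u)\ge0$, and note that $|z_u|/(1+z_u)\le\varkappa+\sqrt\varkappa$. By (9), (11), (i) and (ii),
$$\sum_jp_j^*|D_j|=\mathcal D(\hat\theta_s-\theta^*)=-\mathbb P_n\varkappa+\mathbb P_n\frac{z_{u^*}z_u}{1+z_u}+\tilde O(\varepsilon^2).$$
Here $\sup|z_{u^*}|\to0$, and $\mathbb P_nz_{u^*}^2\preceq\varepsilon^2$ by (3). The middle term is therefore at most $\frac12\mathbb P_n\varkappa+\tilde O(\varepsilon^2)$. Hence $\sum p_j^*|D_j|+\mathbb P_n\varkappa\preceq\varepsilon^2$, which gives the first claim.

Finally $1/(1+z_u)=1-z_u+\varkappa$, so
$$\mathcal D(\xi')=\mathcal W(\xi')-I_n(\xi,\xi')+\mathbb P_nz_v\varkappa+O(\mathbb P_n[\xi]^2[\xi']).$$
With $|z_v|\le C\|v'\|_\infty$ and (iii), this proves (10). $\square$

### 6.5 The Slowly Varying Part of the Error

Let $\kappa$ be a smooth even kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,N$. Put $H=hn^\delta$, $\kappa_H=\kappa(\cdot/H)/H$ and $U=\kappa_H*(u1_J)$.

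**Lemma 5.** $|a|+\|U\|_{L^1(J)}+\sup_{J'}|U|\preceq n^{-\delta/2}\varepsilon$.

*Proof.* Let $x\in J$ be at distance at least $H^{1/4}$ from the endpoints, and put $v_x=\kappa_H(x-\cdot)$. By Jackson's theorem, $v_x'$ is at a tiny distance from a polynomial of degree at most $\sqrt m$. Lemmas 1(a) and 4 then give $\mathcal D(v_x)\preceq\varepsilon^2/H^2$.

The individual scores in the direction $v_x$ have variance $\preceq1/H$ and are bounded by $C/H^2$. Bernstein's inequality on a polynomially fine grid gives $\mathcal W(v_x)\preceq(nH)^{-1/2}$. By (10),
$$\kappa_H*(\mathcal Au+\eta^\top a)(x)\preceq n^{-\delta/2}\varepsilon .$$

We now commute $\mathcal A$ with the convolution. In (5), shifting $x$ by at most $H$ changes $w(x)$ and $c(x,x+z)1_J(x+z)$ by $O(H)$. The exception is a set of $z$ of measure $O(H)$, on which $|z|\ge H^{1/4}/2$. Also $|\kappa_H|*|u1_J|\le CH^{-1/2}\|u\|_2$ everywhere, and the range $|z|\le n^{-N}$ contributes a tiny amount. The commutator is thus $\preceq H^{1/4}\varepsilon$, and
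$$\mathcal AU(x)+\eta(x)^\top a\preceq n^{-\delta/2}\varepsilon .$$

On the two remaining end intervals, the $L^1$ norm of this function is $\preceq H^{1/8}\varepsilon$, by (6) and the Cauchy–Schwarz inequality. By (9) and (10), $\Sigma a+\int\eta u\preceq n^{-\delta}\varepsilon$. Replacing $u$ by $U$ in this expression costs $O(H^{1/2}\|u\|_2)$. Now apply Lemma 2. $\square$

### 6.6 The Local Problem

From here on $x=t+h_ty$, where $h_t=h\sqrt{t(1-t)}$. Define
$$k_x(z)=\frac{c(x,z)}{|z-x|}\Big\{1-\zeta\Big(\frac{z-x}{h_t\Lambda}\Big)\Big\}1_J(z),$$
$$\lambda\mathcal M(\omega)=w(t)+\int k_t+c_t\int\zeta(z/\Lambda)\frac{1-\cos\omega z}{|z|}dz ,$$
with $\lambda$ chosen so that $\mathcal M(1)=1$. We use the same letter for a symbol and for its Fourier multiplier in $y$.

The last integral is a smooth nonnegative function of $\Lambda\omega$. At infinity it equals $2\log|\Lambda\omega|$ plus a constant plus a rapidly decreasing function. It follows that $\lambda\sim\mathcal I_m(t)$ and $c_t/\lambda=O(1/L)$. On $[-L,L]$ we have $\frac12\le\mathcal M\le2$ and $|\mathcal M^{(k)}(\omega)|\le C_k(|\omega|+1/\Lambda)^{-k}$. Also, together with its derivatives,
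$$\mathcal M(\omega)=1+(2c_t/\lambda)\log|\omega|+\text{tiny},\qquad |\omega|\ge\tfrac12.\tag{12}$$

Freeze the Lipschitz coefficients in (5) at $t$. For $|y|\le\Lambda^2$ and $\tilde v(y)=v(x)$ this gives
$$\mathcal Av(x)=\lambda\mathcal M\tilde v(y)-\int k_xv+\tilde O(h\Lambda^2)\sup_{|y'|\le2\Lambda^2}\{|\tilde v(y')|+|\tilde v'(y')|\}.\tag{13}$$

Put
$$\varepsilon_t=(nh_t\lambda)^{-1/2},\quad A=h_t/\varepsilon_t,\quad \Omega^2=\log(n/m^{3/2}),\quad b=L_2^{3/2}/\sqrt L,\quad R=\sqrt{LL_2}.$$
Then $\Omega\asymp\sqrt L$ and $ce^{\Omega^2/2}\le A\preceq e^{\Omega^2/2}$. The number $e^{-\Omega b}$ is smaller than every negative power of $L$. Moreover
$$\sigma_{nl}\sim\varepsilon_th_t^{-l}\omega_l,\qquad \omega_l^2=\frac{\Omega^{2l+1}}{\pi(2l+1)}.\tag{14}$$

For $1\le\omega_0\le L/2$, let $\Pi_{\omega_0}$ have the even symbol equal to 1 on $[0,\omega_0]$ and to $\zeta((\omega-\omega_0)/b)$ beyond. Its kernel has $L^1$ norm $O(L_2)$. Let $\Pi_\circ$ have symbol $\zeta(\omega)$.

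A *test function* is a real function $\phi$ with spectrum in $[-L,L]$ and
$$\|\phi\|_*=\int|\phi(y)|(1+|y|/\Lambda)^Ndy<\infty .$$
This norm is submultiplicative under convolution. Convolving with a reproducing kernel shows that $|\phi|+|\phi'|\preceq\|\phi\|_*(1+|y|/\Lambda)^{-N}$.

We use two standard facts about symbols supported in $[-L,L]$. If the $k$th derivative is $\preceq(|\omega|+1/\Lambda)^{-k}$ for every $k$, a dyadic decomposition shows that the kernel has $\|\cdot\|_*\preceq1$. If every derivative is $\preceq1$, the kernel is $\preceq(1+|y|)^{-k}$ for every $k$.

Let $P(y)=(\hat F-F^*)(x)/\varepsilon_t$. The next lemma uses the nonnegativity of the weights.

**Lemma 6.** *There is a real function $V$, bounded by $n$ and with spectrum in $[-2N\sqrt L,2N\sqrt L]$, such that $V-P$ and $V'-P'$ are tiny for $|\Re y|\le3\Lambda^2$, $|\Im y|\le\frac14$, and*
$$\|(1-\Pi_{\Omega+b})V^{(k)}\|_\infty\preceq e^{-\Omega b},\qquad k=0,1.$$

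*Proof.* A polynomial $f=\sum f_jB_j$ with $f_j\ge0$ satisfies
$$|f(z)|\le(|z|+|1-z|)^mf\Big(\frac{|z|}{|z|+|1-z|}\Big).$$
Both $\hat F'$ and $F^{*\prime}$ are bounded near $t$. For $z=x+ih_tr$ we have $|z|+|1-z|\le1+h_t^2r^2/\{2x(1-x)\}$. Therefore $|P'(y+ir)|\le CAe^{r^2/2}$ for $|y|\le6\Lambda^2$ and $|r|\le L$. Cauchy's estimate on discs of radius $\sqrt k$, and (2) for $k=0$, give
$$|P^{(k)}(y)|\preceq A(k/e)^{k/2},\qquad 0\le k\le L^2,\quad |y|\le5\Lambda^2 .$$

Choose a cut-off $\varpi$ equal to 1 on $[-4\Lambda^2,4\Lambda^2]$ and supported in $[-5\Lambda^2,5\Lambda^2]$, with $|\varpi^{(k)}|\le(CL^2/\Lambda^2)^k$ for $k\le L^2$. Repeated convolution of an indicator with uniform densities produces one. By Leibniz's rule, $\varpi P$ satisfies the same derivative bounds on the whole line.

The Bohr–Favard inequality states that $\|f\|_\infty\le\frac\pi2\omega_0^{-k}\|f^{(k)}\|_\infty$ if the spectrum of $f$ avoids $(-\omega_0,\omega_0)$. Using derivatives of order $\lfloor\omega_0^2\rfloor$, we get
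$$\|(1-\Pi_{\omega_0})(\varpi P)^{(k)}\|_\infty\preceq Ae^{-\omega_0^2/2},\qquad k=0,1,\quad \Omega\le\omega_0\le N\sqrt L .$$
Take $V=\Pi_{N\sqrt L}(\varpi P)$. The displayed bound of the lemma follows, and $V-P$ is tiny on $[-4\Lambda^2,4\Lambda^2]$. It is analytic and bounded by $n^2$ within distance 1 of this segment. The two-constants theorem and Cauchy's estimate give the remaining claim. $\square$

Define the rescaled bias $E(y)=-\varpi(y)u^*(x)/\varepsilon_t$. By (A4),
$$\|E\|_\infty=o(\sqrt\Omega/L_2),\qquad \|E'\|_\infty\preceq1.\tag{15}$$
Define a compactly supported distribution $W$ by $\langle W,\phi\rangle=n\varepsilon_t\mathcal W(v)$, where $v(x)=\phi(y)$. By (14), its mean is the functional $\phi\mapsto\{1+o(1)\}\,s\,\phi^{(l)}(0)/\omega_l$. Put $Y=W+\mathcal ME$.

For continuous $\psi$ put
$$\Psi(\psi)=n\varepsilon_t\mathcal D(v),\qquad v(x)=\int_{-t/h_t}^y\psi .$$
Note that $n\varepsilon_t\le C/(h\varepsilon)$.

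**Lemma 7.** *For all test functions $\phi$,*
$$\Psi(\phi')=\langle Y-\mathcal MV,\phi\rangle+\tilde O(n^{-\delta/2})\|\phi\|_* .\tag{16}$$
*For a nonrandom test function $\phi$,*
$$\operatorname{Var}\langle W,\phi\rangle=\langle\mathcal M\phi,\phi\rangle+\tilde O(1/\Lambda)\|\phi\|_*^2,\qquad \|\phi*Y\|_\infty\preceq\|\phi\|_*.\tag{17}$$

*Proof.* We first bound the off-diagonal term in (13). By Lemma 5, $\int k_xU\preceq n^{-\delta/2}\varepsilon$. Write $k_x$ as the sum of $c(x,x)\{1-\zeta((z-x)/(h_t\Lambda))\}/|z-x|$ and a remainder. Convolution with $\kappa_H$ changes the first part by a tiny amount in $L^2$, because of the vanishing moments. The remainder is bounded and has total variation $O(L)$, so it changes by $\tilde O(H^{1/2})$ in $L^2$. Hence
$$\int k_xu\preceq n^{-\delta/2}\varepsilon .$$

By (2), (13) and Lemmas 5 and 6, for $|y|\le\Lambda^2$,
$$(\mathcal Au+\eta^\top a)(x)/(\lambda\varepsilon_t)=\mathcal M(V-E)(y)+\tilde O(n^{-\delta/2}).$$
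The range $|y|>\Lambda^2$ contributes a tiny multiple of $\|\phi\|_*$. After rescaling, the remainder in (10) is $\preceq(\varepsilon/h^2)\|\phi\|_*$. This proves (16).

For the variance, apply (13) with $\tilde v=\phi$ and use $|\int k_xv|\le C\|\phi\|_1/\Lambda$.

For every $y$, the centred value of $\phi*W(y)$ has variance $\preceq\|\phi\|_*^2$ by (6). Its independent summands are $\preceq(nh^3)^{-1/2}\|\phi\|_*$. Apply Bernstein's inequality on a polynomially fine grid in $|y|\le n$; beyond that range the values are tiny. Finally $\|\mathcal ME\|_\infty\preceq1$ by (15). $\square$

Regard $B_j$ as a function of $y$. Put $y_j=(j/m-t)/h_t$ and $d_j=-\Psi(B_j)$. By (9) and Lemma 4,
$$d_j\ge0,\qquad \hat p_jd_j=0,\qquad \sum d_j\preceq\varepsilon/h^2 .\tag{18}$$
For bounded $\psi$ with spectrum in $[-\Omega,\Omega]$, let $\psi^\sharp$ be obtained by applying the multiplier $e^{\omega^2/2}$. Let $\mathcal Q$ be the rectangle $|\Re y|\le2\Lambda^2$, $|\Im y|\le L^{-1/2}$.

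**Lemma 8.** *(a) For continuous $\psi$, $\ \Psi(\psi)\preceq h^{-1/2}\Lambda^2\sup|\psi|+n\sup_{|y|>\Lambda^2}|\psi|$, with suprema over $0\le x\le1$.*

*(b) If $\psi$ has spectrum in $[-\Omega,\Omega]$, then $\sum_j\psi^\sharp(y_j)B_j-\psi\preceq h\Lambda^2\|\psi\|_\infty$ on $\mathcal Q$.*

*(c) If $\psi$ is also a test function, then*
$$\Psi(\psi)=-\sum_j\psi^\sharp(y_j)d_j+\tilde O(n^{-\delta})\|\psi\|_* .$$
*If its spectrum lies in $[-1,1]$, then $\Psi(\psi)\preceq n^{-\delta}\|\psi\|_*$.*

*Proof.* (a) By the last claim of Lemma 4, it suffices to treat $|\psi|\le1$ supported in $|y|\le2\Lambda^2$. Let $v$ be as in the definition of $\Psi$, and let $v_1$ be its classical Bernstein polynomial of degree $m+1$. The weights of $v_1$ are at most $\|v'\|_\infty/m$ in absolute value, so $\mathcal D(v_1)\preceq\varepsilon^2/h$.

The difference $v_2=v-v_1$ satisfies $|v_2|+h|v_2'|\le C$. By Hoeffding's inequality, $v_2$ and $v_2'$ are tiny for $|y|>3\Lambda^2$. By (6), $I(\xi,v_2)\preceq\varepsilon h^{1/2}\Lambda$.

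Apart from the tilt, $\mathcal W(v_2)=\int v_2'(x)\mathcal W(1_{[x,1]})dx$. Since $\iint_{z_1<x<z_2}(z_2-z_1)^{-1}dz_1dz_2\le C$, the variance of $\mathcal W(1_{[x,1]})$ is at most $C/n$. Markov's inequality, applied to the integral of its absolute value over the window, gives $\mathcal W(v_2)\preceq\Lambda^2n^{-1/2}$. Now apply (10) and multiply by $n\varepsilon_t$.

(b) For $y\in\mathcal Q$ and complex $|\omega|\le L$, expansion of the binomial cumulant function gives
$$\Phi(y,\omega):=\sum_je^{i\omega y_j}B_j(y)=e^{i\omega y-\omega^2/2}\{1+\epsilon(y,\omega)\},\qquad \epsilon\preceq h\Lambda^2,\tag{19}$$
with $\epsilon$ analytic in $\omega$. The difference in (b) is the value at $\Re y$ of the multiplier $e^{-\omega\Im y}\epsilon(y,\omega)\Pi_\Omega(\omega)$ applied to $\psi$. All derivatives of this symbol are $\preceq h\Lambda^2$.

(c) For $|y|>\Lambda^2$, both $\psi$ and $\sum\psi^\sharp(y_j)B_j$ are tiny multiples of $\|\psi\|_*$. This follows from $\|\psi^\sharp\|_*\preceq n\|\psi\|_*$ and Hoeffding's inequality. Apply (a) to their difference, using (b) and $h^{1/2}\Lambda^4\le n^{-\delta}$. The last claim follows from (18). $\square$

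### 6.7 A Weighted Estimate

The linear approximation to $V$ and its remainder are
$$Z=\mathcal M^{-1}\Pi_{\Omega-2b}Y,\qquad r=V-Z .$$
By (17), $\|Z\|_\infty+\|Z'\|_\infty\preceq1$ and $\|(Z')^\sharp\|_\infty\preceq Ae^{-\Omega b}$. Equation (16) becomes
$$\Psi(\phi')=\langle(1-\Pi_{\Omega-2b})Y-\mathcal Mr,\phi\rangle+\tilde O(n^{-\delta/2})\|\phi\|_* .\tag{20}$$

Let $\chi_0$ be the convolution of $(1+y^2)^{-N-1}$ with a Schwartz probability density whose spectrum lies in $[-1,1]$. Put $\chi(y)=\chi_0(y/R)$, so that $\chi\asymp(1+|y|/R)^{-2N-2}$. Write $\|r\|_\chi^2=\int r^2\chi$, and define $\|\cdot\|_{1/\chi}$ likewise. Convolution with a kernel $k$ has norm at most $C\int|k|(1+|y|/R)^{N+1}$ in both weighted spaces. Finally let
$$\mu=A\sum_j\chi(y_j)d_j .$$

**Lemma 9.** $\mu+\|r\|_\chi^2=O_P\{R(b+\|E\|_\infty^2)\}$.

*Proof. Step 1: complementary slackness.* Put
$$q_j=A(m+1)(\hat p_j-p_j^*)-(Z')^\sharp(y_j),\qquad Q=\sum q_jB_j .$$
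By Lemmas 6 and 8(b), $Q=r'+\tilde O(h\Lambda^2)$ on $\mathcal Q$. By (18) and Lemma 1(b),
$$\Psi\Big(\sum\chi(y_j)q_jB_j\Big)=\sum\chi(y_j)d_j\{A(m+1)p_j^*+(Z')^\sharp(y_j)\}\ge c\mu .\tag{21}$$

*Step 2: the effect of weighting the coefficients.* By (1) and Fourier inversion, for $|y|\le\Lambda^2$,
$$\sum\chi(y_j)q_jB_j(y)=\frac1{2\pi}\int\hat\chi(\omega)\Phi(y,\omega)Q(y_\omega)\,d\omega,\qquad y_\omega=y+i\omega+O(h\Lambda^2).$$
Let $\tilde\chi$ be $\chi$ convolved with the standard normal density. We compare the last expression with
$$\psi(y)=\frac1{2\pi}\int\hat\chi(\omega)e^{i\omega y-\omega^2/2}r'(y+i\omega)\,d\omega=\sum_{k\ge0}\frac{\tilde\chi^{(k)}(y)\,r^{(k+1)}(y)}{k!}.$$

Since $r$ is band-limited, $r'$ and $r''$ are $\preceq\chi(y)^{-1/2}\|r\|_\chi$ within complex distance $L^{-1/2}$ of $y$. By (19), the function
$$\omega\mapsto e^{-i\omega y}\Phi(y,\omega)Q(y_\omega)-e^{-\omega^2/2}r'(y+i\omega)$$
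is analytic on $|\omega|\le2/R$ and is $\preceq h\Lambda^2\{1+\chi(y)^{-1/2}\|r\|_\chi\}$ there. Integrating by parts $N+1$ times gains a factor $C\chi(y)^{1/2}$. The two expressions therefore differ by $\tilde O(h\Lambda^2)(1+\|r\|_\chi)$. For $|y|>\Lambda^2$ both are tiny. By Lemma 8(a) and (21),
$$c\mu\le\Psi(\psi)+\tilde O(n^{-\delta})(1+\|r\|_\chi).\tag{22}$$

*Step 3: an approximate antiderivative.* Write $\psi=\phi_0'+\psi_1$, where
$$\phi_0=\sum_k\tilde\chi^{(k)}r^{(k)}/k!,\qquad \psi_1=-\sum_k\tilde\chi^{(k+1)}r^{(k)}/k! .$$
Repeated convolution with derivatives of reproducing kernels gives $|\tilde\chi^{(k)}|\le C(C/R)^k\chi$ and $\|r^{(k)}\|_\chi\le(C\sqrt L)^k\|r\|_\chi$.

Let $k_\circ$ be the bounded, rapidly decreasing kernel with $(k_\circ*f)'=f-\Pi_\circ f$. Put $\phi=\mathcal Gr=\phi_0+k_\circ*\psi_1$. The linear operator $\mathcal G$ enlarges spectra by at most $1/R\le b$, and
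$$\|\mathcal Gr-\tilde\chi r\|_{1/\chi}\le C(\sqrt L/R)\|r\|_\chi=o(\|r\|_\chi),\qquad \|\mathcal Gr\|_*\preceq\|r\|_\chi .\tag{23}$$
We have $\psi=\phi'+\Pi_\circ\psi_1$, and Lemma 8(c) applies to the second term. So (20) and (22) give
$$c\mu+\langle\mathcal Mr,\phi\rangle\le\langle(1-\Pi_{\Omega-2b})Y,\phi\rangle+\tilde O(n^{-\delta/2})(1+\|r\|_\chi).\tag{24}$$

*Step 4: the left side.* The function $\phi_1=(1-\mathcal M^{-1})\Pi_\circ\phi$ has spectrum in $[-1,1]$, and $\|\phi_1\|_*\preceq\|r\|_\chi$. By (20) and Lemma 8(c),
$$\langle(\mathcal M-1)\Pi_\circ r,\phi\rangle=\langle\mathcal Mr,\phi_1\rangle\preceq n^{-\delta/2}\|r\|_\chi .$$
By (12) and a dyadic decomposition, $\|(\mathcal M-1)(1-\Pi_\circ)r\|_\chi\le C(L_2^2/L)\|r\|_\chi$. Together with (23) and $\tilde\chi\asymp\chi$, this yields
$$\langle\mathcal Mr,\phi\rangle\ge c\|r\|_\chi^2-\tilde O(n^{-\delta/2})\|r\|_\chi .$$

*Step 5: the right side.* The spectrum of $\mathcal G\Pi_{\Omega+b}r$ lies in $[-\Omega-3b,\Omega+3b]$, and $(1-\Pi_{\Omega+b})r=(1-\Pi_{\Omega+b})V$. Lemma 6, (17) and (23) then give $\langle(1-\Pi_{\Omega+3b})Y,\phi\rangle\preceq e^{-\Omega b}$.

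What remains is $\langle Y_b,\phi\rangle\le C\|Y_b\|_\chi\|r\|_\chi$, where $Y_b=(\Pi_{\Omega+3b}-\Pi_{\Omega-2b})Y$. This symbol consists of two smooth bumps of width $O(b)$. By (17), $\operatorname{Var}Y_b(y)\le Cb$ for $|y|\le\Lambda$, and the variance is $\preceq1$ elsewhere. Also $|\mathrm EY_b(y)|\le C(b+\|E\|_\infty)$. Thus
$$\mathrm E\|Y_b\|_\chi^2\le CR(b+\|E\|_\infty^2).$$
Insert Steps 4 and 5 into (24) and note that $Rb\to\infty$. $\square$

### 6.8 Proof of Proposition 1 and Theorem 1

Split $r^{(l)}(0)$ into three frequency ranges.

*High frequencies.* By Lemma 6, $(1-\Pi_{\Omega+b})r^{(l)}(0)=o_P(1)$.

*Low frequencies.* Write $\Pi_{\Omega-3b}r^{(l)}(0)=\langle\mathcal Mr,\phi\rangle$, where $\phi$ has spectrum in $|\omega|\le\Omega-2b$ and $\|\phi\|_*\preceq1$. By (20) this equals $-\Psi(\phi')+o_P(1)$. By Lemma 8(c), $\Psi(\Pi_\circ\phi')=o_P(1)$. The rest satisfies $\{(1-\Pi_\circ)\phi'\}^\sharp\preceq Ae^{-\Omega b}\chi$. By Lemmas 8(c) and 9 it contributes $\tilde O(e^{-\Omega b})\mu+o_P(1)=o_P(1)$.

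*The transition band.* By Plancherel's theorem and $1/R\le b$, the $l$th derivative of the kernel of $\Pi_{\Omega+b}-\Pi_{\Omega-3b}$ has $\|\cdot\|_{1/\chi}\le C\Omega^l\sqrt b$. Use Lemma 9, (15) and $\sqrt{bR}=L_2$. The contribution is at most
$$C\Omega^l\sqrt b\,\|r\|_\chi=O_P\{\Omega^lL_2(\sqrt b+\|E\|_\infty)\}=o_P(\omega_l).$$

The bias part of $Z^{(l)}(0)$ is $(\Pi_{\Omega-2b}E)^{(l)}(0)=O(\Omega^lL_2\|E\|_\infty)=o(\omega_l)$. Also $u^{*(l)}(t)=o(\sigma_{nl})$. By (14),
$$\mathcal T(\hat\theta_s)=\{1+o(1)\}\,\omega_l^{-1}(\mathcal M^{-1}\Pi_{\Omega-2b}W)^{(l)}(0)+o_P(1).$$
By (12), for $k=1,2$,
$$\frac1{2\pi}\int\omega^{2l}\,\frac{\Pi_{\Omega-2b}^k(\omega)}{\mathcal M(\omega)}\,d\omega\sim\omega_l^2 .$$
The case $k=1$ shows that the mean of the leading term tends to $s$.

Let $G_{nl}$ be its centred part, which does not depend on $s$. The case $k=2$ and (17) show that its variance tends to 1. The covariance of $G_{n0}$ and $G_{n1}$ tends to 0, because the corresponding symbol is odd. The summands are independent and $\preceq(nh^3)^{-1/2}$, so Lindeberg's theorem proves Proposition 1.

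For Theorem 1 take $s=0$. By Lemma 5, $|a|=o_P(\sigma_{n0})$. Taylor expansion gives
$$\hat S_{\rm B}(t|x)-S(t|x)=-\alpha(t|x)u(t)+o_P(\sigma_{n0}),$$
$$\hat f_{\rm B}(t|x)-f(t|x)=\alpha(t|x)u'(t)+o_P(\sigma_{n1}).\qquad\square$$

### 6.9 Proof of Theorem 2

We first show that $\ell$ is concave up to a tiny error on the convex set
$$\{\theta\in\Theta_m:\ |\gamma-\gamma_0|+\sup\nolimits_J|F-F_0|\le n^{-\delta}\},$$
with probability tending to one. Use the short intervals of Lemma 2, with a small fixed $e$.

For a short interval, (11) shows that the negative Hessian in a direction $\xi'$ is at least $-C[\xi']^2$. For the other intervals it is a quadratic form with bounded coefficients, uniformly close to its value at $\theta_0$. Since $\int\ddot\pi_0\,d\nu=0$, the resulting lower bound at $\theta_0$ has expectation at least $I_e(\xi',\xi')-Ce\|\xi'\|^2$. Now (7), bound (ii) in the proof of Lemma 4, and Lemma 1(c) give the claim.

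The function $M(s)=\max_{\Theta_m}(\ell+s\mathcal T)$ is convex, and $\mathcal T(\hat\theta_s)$ is a subgradient at $s$. Applying Proposition 1 on finite grids gives, for each fixed $s$,
$$M(s)-M(0)=sG_{nl}+s^2/2+o_P(1),\qquad \ell(\hat\theta_s)=M(0)-s^2/2+o_P(1).$$

If $\mathcal T(\theta)=z$, then $\ell(\theta)\le M(s)-sz$ for every $s$. Minimizing over a long and fine grid shows that the likelihood ratio statistic is at least $(G_{nl}-z)^2+o_P(1)$.

Conversely, take a grid of mesh $\epsilon$. Choose grid points $s_-<z-G_{nl}<s_+$, each at a distance between $\epsilon$ and $2\epsilon$ from $z-G_{nl}$. With high probability $\mathcal T(\hat\theta_{s_-})<z<\mathcal T(\hat\theta_{s_+})$. The segment joining these two estimates thus contains a point with $\mathcal T=z$. By concavity, its log-likelihood is at least $M(0)-\max(s_-^2,s_+^2)/2+o_P(1)$. Since $G_{nl}$ is tight and $\epsilon$ is arbitrary, the statistic equals $(G_{nl}-z)^2+o_P(1)$. $\square$

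### 6.10 Proof of Theorem 3

(a) Here $m=n^{2/(2\rho+3)+o(1)}$ and $\sigma_{n0}^2\asymp K/n_t$. Hence $K^{-\rho-1}L_2/\sigma_{n0}\asymp L_2^{1-(2\rho+3)/5}\to0$, because $\rho>1$. The order of $\sigma_{n0}$ follows.

(b) Let $F_0$ satisfy the inequalities in (A2) strictly. Put $H=n_t^{-1/(2\rho+3)}$ and
$$F_1=F_0+c'H^{\rho+1}\zeta\{(\cdot-t)/H\}.$$
For small $c'$ we have $F_1\in\mathcal F$. For each $x$, the change in $F(\cdot|x)$ is supported in $[t-H,t+H]$, with size $O(c'H^{\rho+1})$ and slope $O(c'H^\rho)$. Moreover $\mathrm Eg(y,z|X)\le C(c_t+|y-t|+|z-t|)$. The $\chi^2$ divergence between the two laws of one observation is therefore at most
$$Cc'^2H^{2\rho+3}\{1+c_t\log(1/H)\}\le Cc'^2/n .$$
Since $F_1(t)-F_0(t)=c'r_n$, Le Cam's two-point argument completes the proof. $\square$
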